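\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\tH}{\tilde{\mathcal H}}
\newcommand{\tO}{\tilde O}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Quantum Topological Data Analysis\\ with Exponentially Fewer Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ubaru et al.\ showed how to estimate the normalized Betti number $\beta_k/|S_k|$ of a clique complex on $n$ points by rejection sampling and stochastic rank estimation, assuming a spectral gap. Later work improved the dependence on the gap and on the precision. The exponential part of the cost has remained that of a search over all $\binom n{k+1}$ vertex sets: $\sqrt{\binom n{k+1}/|S_k|}$ for the normalized problem and $\sqrt{\binom n{k+1}/\beta_k}$ for multiplicative error. We reduce both by a factor exponential in $k$, for every graph and under the same gap assumption, replacing $\binom n{k+1}$ by $\theta^{k}\binom n{k+1}$. For the normalized problem, $\theta=0.9$ when $k+1\le n/15$, and $\theta=0.99$ otherwise. For multiplicative error, $\theta=2/e$ at every order, and $\theta=1/e+o(1)$ when $k=o(n)$. The constant $1/e$ is optimal among methods that read $\beta_k$ off as an acceptance frequency. As a consequence, the worst-case time for gapped complexes drops from $2^{n/2}$ to $1.32^n$, up to polynomial factors. The main step is a localization result: every harmonic chain of a clique complex has substantial weight on an explicit family of trial states, and this family is not much larger than the largest possible Betti number.
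\end{abstract}

\section{Introduction}\label{sec:intro}
Many quantum machine learning algorithms estimate the dimension of a subspace by drawing a random state and testing whether it lies in the subspace. Such an algorithm pays for each test, and it pays for the draws that miss. Quantum signal processing has made the tests cheap. The number of misses is usually exponential, and this paper is about reducing it.

\paragraph{Topological Data Analysis (TDA):}
In TDA the subspace is the kernel of a combinatorial Laplacian, and its dimension is the Betti number $\beta_k$. Lloyd et al.~\cite{lgz} gave the first quantum algorithm (QTDA) for the ratio $\beta_k/|S_k|$, where $S_k$ is the set of $k$-simplices. Ubaru et al.~\cite{ubaru} replaced its phase estimation by a Chebyshev expansion and its Grover search by rejection sampling. Their main theorem gives additive error $\eps$ from $O(\eps^{-2})$ random vectors and a polynomial of degree roughly $1/\delta$, where $\delta$ is the spectral gap. The degree was later lowered to $O(\delta^{-1/2}\log(1/\eps))$~\cite{nisq}, the loss from repeated post-selection was removed~\cite{compare}, and amplitude estimation brought the dependence on the precision to $1/\eps$~\cite{mcardle,berry}.

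These algorithms all start from the uniform distribution on vertex sets. Their cost therefore contains the factor $\sqrt{\binom n{k+1}/|S_k|}$ or worse, which becomes $\sqrt{\binom n{k+1}/\beta_k}$ for multiplicative error. Schmidhuber and Lloyd~\cite{sl} identify this factor as the bottleneck of QTDA and report that they know no way to improve it significantly. Berry et al.~\cite{berry} suggest that better clique finding might help. The factor is still present in the recent extension of QTDA to Mayer homology~\cite{mayer}. The approaches we know that avoid it either assume a sampler for $S_k$~\cite{apers,sl} or list all simplices classically~\cite{hybrid}.

\paragraph{Our Contributions:}
We give an importance-sampled algorithm, \emph{IS-QTDA}, that lowers this factor exponentially in $k$ on every clique complex. Theorem~\ref{thm:main} attains the guarantee of~\cite[Theorem~1]{ubaru} with exponentially fewer trials than the bounds above. It also gives multiplicative error, and in that case the search space shrinks from $\binom n{k+1}$ to $\big((1+o(1))\frac n{k+1}\big)^{k+1}$ when $k=o(n)$. Up to the $o(1)$, this is the largest value that $\beta_k$ can take. There are three ingredients: (a) an almost uniform sampler for the simplices that have few cofaces; (b) a proof that every harmonic chain has substantial weight either on such simplices, in a suitable link, or on a small set of Slater determinants; and (c) a rank estimator that turns this weight into an estimate of $\beta_k$.

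Several tools are borrowed. Weighting a random greedy clique by its number of choices is Knuth's estimator~\cite{knuth}. The bound $(n/r)^r$ for \emph{maximal} $r$-cliques is known; see Byskov~\cite{byskov}. Our sampler for all simplices randomizes the procedure of Kleitman and Winston~\cite{kw}, and extremal graph theory was used for clique sampling by Jain and Seshadhri~\cite{js}. Passing to links is Garland's method~\cite{garland}, applied to clique complexes in~\cite{abm}. The comparison of the Laplacian with a one-particle operator is due to Lew~\cite{lew}, the count of its off-diagonal entries appears in Apers et al.~\cite{apers}, and conditioning on a few random coordinates is familiar from correlation rounding~\cite{rt}.

\paragraph{Outline:}
Section~\ref{sec:prelim} fixes notation and recalls the known bounds. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} states and discusses the main theorem. The lemmas are proved in Appendix~\ref{app:method} and the theorem in Appendix~\ref{app:proof}.

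\section{Preliminaries}\label{sec:prelim}

\subsection{Topological Data Analysis}
Let $G$ be the graph on $[n]$ that joins two data points when they are close at the chosen scale. We allow $G$ to be arbitrary. The $k$-simplices of its clique complex $\Gamma$ are its cliques with $k+1$ vertices. Throughout,
\[
r=k+1,\qquad K=\binom nr,\qquad N=|S_k|,\qquad \zeta_k=N/K,\qquad \ell=\ln(n/r),
\]
and $\tO$ hides factors polynomial in $\log(K/\eps)$. These include powers of $k$ and $\log n$. We write $u\not\sim v$ when $uv$ is not an edge, so \emph{every vertex is a non-neighbor of itself}. For a vertex set $R$, let $W(R)$ be the set of vertices with no non-neighbor in $R$. A simplex $\sigma$ has $d(\sigma)=|W(\sigma)|$ cofaces.

Vertex sets are encoded as $n$-qubit basis states, and $\tH_k$ is the span of $S_k$. With the fermionic annihilation operators $a_v$, the boundary operator is $\partial=\sum_v a_v$. It preserves the span of all cliques, including the empty one, and $\partial^*$ denotes its adjoint on that span. The Laplacian on $\tH_k$ is $\Delta_k=\partial^*\partial+\partial\partial^*$. A chain $f\in\ker\Delta_k$ is called \emph{harmonic}; equivalently, $\partial f=\partial^*f=0$. The projector onto the harmonic chains is denoted by $\Pi$, and $\beta_k=\operatorname{rank}\Pi$ for $k\ge1$.

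Among graphs on $n$ vertices, the balanced complete $r$-partite graph maximizes $\beta_k$; see Kozlov~\cite{kozlov} and Beers and Botnan~\cite[Theorem~10]{bb}. In particular $\beta_k=0$ for $r>n/2$. Since $\beta_0$ is easy to compute classically, we assume $2\le r\le n/2$. The extremal bound gives
\begin{equation}\label{eq:extremal}
\beta_k\le (n/r-1)^r\le \beta^\star:=e\sqrt r\,e^{-r}K,
\end{equation}
where we used $r!\le e\sqrt r(r/e)^r$ and $r!K\ge(n-r)^r$. Similarly, $n/(n-i)\le e^{i/(n-r)}$ for $i<r$ gives
\begin{equation}\label{eq:turan}
(n/r)^r\le \beta^\star\exp\Big(\frac{r^2}{2(n-r)}\Big).
\end{equation}

\paragraph{Betti number estimation:}
The problem BNE of~\cite{ubaru} asks for $\chi_k\in[0,1]$ such that $|\chi_k-\beta_k/N|\le\eps$ with probability at least $1-\eta$. We also consider estimates of $\beta_k$ itself, with additive error $\eps N$ or multiplicative error $\eps$.

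\subsection{QTDA Algorithms}
Let $B=\sum_v(a_v+a_v^\dagger)$, and let $P_\Gamma$ and $P_k$ project onto cliques and onto $r$-sets. Since $B^2=nI$, the operator $B/\sqrt n$ is unitary, and it has a circuit with $\mathrm{poly}(n)$ gates~\cite{kp}. Its block
\begin{equation}\label{eq:block}
A=P_\Gamma\,(B/\sqrt n)\,P_\Gamma P_k\qquad\text{satisfies}\qquad A^\dagger A=\Delta_k/n \ \text{ on }\tH_k.
\end{equation}

We measure cost in \emph{trials}. A trial runs a classical sampler and, unless the sampler fails, one quantum circuit with $m$ calls to $B/\sqrt n$. It then accepts or rejects. In the best earlier bounds, a trial draws a uniform $r$-set and accepts with probability about $\beta_k/K$. Hence BNE takes $O(\eps^{-2}K/N)$ trials, and multiplicative error takes $O(\eps^{-2}K/\beta_k)$. Running the trials coherently gives the square roots of these numbers~\cite{berry,mcardle,sl}.

\begin{remark}[Conventions]
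The $O(\eps^{-2})$ vectors in~\cite[Theorem~1]{ubaru} do not include failed projections, which the complexity analysis there charges separately as a factor $\zeta_k^{-2m}$. Our count includes all failures. We scale the Laplacian by $1/n$, as in~\cite{nisq}, because its eigenvalues can be as large as $n$.
\end{remark}

\section{IS-QTDA}\label{sec:alg}
We construct a trial that accepts with probability about $\beta_k/M$, for a known number $M$ that is much smaller than $K$.

\subsection{Sampling of Simplices}
An \emph{$(M,\xi)$-sampler} for a set $\cI$ is a classical procedure, running in time $\mathrm{poly}(n,\log(1/\xi))$, that outputs each element of $\cI$ with probability in $[(1-\xi)/M,\,1/M]$ and otherwise fails. The \emph{size} $M$ must be known, and $\xi\le1/2$. An \emph{exact} sampler runs in time $\mathrm{poly}(n)$ and outputs each element with probability $1/M$. Samplers for disjoint sets can be merged by running one of them, chosen with probability proportional to its size. The sizes then add.

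When a clique with few cofaces is built one vertex at a time, the set of candidate vertices must shrink steadily. This makes such cliques easier to hit.

\begin{lemma}\label{lem:greedy}
Let $q\ge1$ and $0\le D\le n$. In a graph with at most $n$ vertices, the $q$-vertex cliques with at most $D$ common neighbors have an $(M,\xi)$-sampler with $M=3\lceil(q+1)\ln(1/\xi)\rceil\,\Phi(q,D)$, where
\begin{equation}\label{eq:phi}
\Phi(q,D)=\frac1{q!}\prod_{i=0}^{q-1}\Big(n-\frac{i(n-D)}q\Big)=\Big(\frac nq\Big)^q\prod_{i=1}^q\Big(1+\frac Dn\cdot\frac{q-i}i\Big).
\end{equation}
\end{lemma}

For BNE we must also estimate $N$, so we need to reach all simplices. This can be done at a saving unless the complex is so dense that~\eqref{eq:extremal} already makes $\beta_k/N$ small. Put $\kappa=1/(0.9e)$.

\begin{lemma}\label{lem:all}
If $N<\kappa^rK$, then $S_k$ has an exact sampler of size $O(r)\cdot0.99^rK$. If in addition $n\ge15r$, it has one of size $O(r)\cdot0.9^rK$.
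\end{lemma}

\subsection{Localization of Harmonic Chains}
Simplices with few cofaces carry much of the homology, in two senses.

\begin{lemma}\label{lem:weight}
\emph{(i)} Every $\sigma\in S_k$ satisfies $\Pi_{\sigma\sigma}\le r/(r+d(\sigma))$.
\emph{(ii)} Every real harmonic unit vector $f$ satisfies $\sum_\sigma f(\sigma)^2d(\sigma)\le n/2-r$.
\end{lemma}

Part (i) suffices for additive error. For multiplicative error we cannot afford to miss any harmonic chain, and we use the following notion. A \emph{probe of strength $\gamma$} consists of a real isometry $T$ on $\tH_k$ with a $\mathrm{poly}(n)$-size circuit, and an efficiently recognizable set $\cI$ of \emph{marked} basis states in its target space, such that
\[
\|QTf\|^2\ge\gamma\|f\|^2\qquad\text{for all harmonic }f .
\]
Here $Q$ projects onto the span of $\cI$. It is enough to check the inequality for real $f$.

Part (ii) yields a probe with $T=I$ that marks the simplices with at most about $n/2$ cofaces. This gives the saving $(2/e)^r$. Part (ii) is also sharp. If $G$ is the complement of $r$ disjoint copies of the complete bipartite graph with $n/2r$ vertices per side, then $\beta_k=1$ and every simplex in the support of the harmonic chain has $n/2-r$ cofaces. However, that chain is a single Slater determinant of extreme eigenvectors of the complement graph. Our main lemma shows that, after passing to the link of a small random face, every harmonic chain has weight on simplices with few low-degree cofaces or on determinants that contain many extreme eigenvectors. (Degrees here refer to the complement graph.)

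\begin{lemma}[Link probe]\label{lem:link}
There is an absolute constant $\ell_0$ such that, if $\ell\ge\ell_0$, one can construct from $G$ a probe of strength $1/(2\sqrt\ell)$ whose marked set has an $(M,\xi)$-sampler with
\[
M=O\big(r^3\log(1/\xi)\big)\cdot\exp\big(-r+r\ell^{-1/6}\big)K .
\]
\end{lemma}

\subsection{Stochastic Rank Estimation}
Different harmonic chains put different weights on the marked set, so the trace of $QT\Pi T^\dagger Q$ does not determine $\beta_k$. Its rank does: the matrix $\Pi T^\dagger Q$ has exactly $\beta_k$ nonzero singular values, and each is at least $\sqrt\gamma$. We therefore use two polynomial filters. The inner filter approximates $\Pi$, and the outer filter raises these singular values to one. A sampled marked state then passes with probability about $\beta_k/M$.

Algorithm~\ref{alg:main} has one mode for each of the three error guarantees. Its input $b\in[1,K]$ sets the scale, and it takes the place of the lower bound on $N$ or $\beta_k$ that fixes the number of repetitions in earlier algorithms. The tolerances are given in Appendix~\ref{app:proof}.

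\begin{algorithm}[H]
\caption{IS-QTDA}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} the graph $G$; $k,\eps,\delta,\eta,b$; and a mode (a), (b) or (c).
\STATE {\bfseries 0.} If $\eps b\ge\beta^\star$, return $0$.
\STATE {\bfseries 1.} Choose a sampler, of size $M$:
\STATE \quad (a) Test whether $N$ is below $\kappa^rK$. If so, use Lemma~\ref{lem:all}. If not, use uniform $r$-sets, or return $0$ when~\eqref{eq:extremal} allows it.
\STATE \quad (b) Use Lemma~\ref{lem:greedy} with $q=r$ and $D=\min\{n,8r/\eps\}$.
\STATE \quad (c) Use the sampler for the marked set of a probe.
\STATE {\bfseries 2.} In each trial, draw a basis state and test it with the inner filter in modes (a) and (b), or with both filters in mode (c).
\STATE {\bfseries 3.} Estimate the acceptance probability by $\hat p$, and set $\hat\beta=M\hat p$.
\STATE {\bfseries 4.} In modes (b) and (c), return $\hat\beta$. In mode (a), obtain $\hat N$ from the success rate of the sampler and return $\chi_k=\min\{1,\hat\beta/\hat N\}$.
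\end{algorithmic}
\end{algorithm}

\section{Theoretical Analyses}\label{sec:analysis}

\subsection{Error Analysis}
\begin{theorem}\label{thm:main}
Let $G$ be any graph on $n$ vertices, let $2\le r=k+1\le n/2$, let $\eps,\delta,\eta\in(0,1)$, and let $1\le b\le\binom nr$. Suppose that every nonzero eigenvalue of $\Delta_k/n$ is at least $\delta$. With
\[
\tO\left(\frac{\theta^{r}\binom nr}{b\,\eps^2}\right)\log\frac2\eta\ \text{ trials},\qquad\text{or}\qquad
\tO\left(\frac1\eps\sqrt{\frac{\theta^{r}\binom nr}{b}}\right)\log\frac2\eta\ \text{ coherent trials},
\]
Algorithm~\ref{alg:main} meets the following guarantees with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] \emph{(Normalized error.)} If $b\le|S_k|$, then
\[
\left|\chi_k-\frac{\beta_k}{\dim\tH_k}\right|\le\eps .
\]
Here $\theta=0.9$ if $n\ge15r$, and $\theta=0.99$ otherwise.
\item[(b)] \emph{(Additive error.)} If $b\le|S_k|$ and $n\ge r^2/\eps$, then $|\hat\beta-\beta_k|\le\eps|S_k|$. Here $\theta=1/e$.
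\item[(c)] \emph{(Multiplicative error.)} For every $b$,
\[
|\hat\beta-\beta_k|\le\eps\max\{\beta_k,b\}.
\]
Here one may always take $\theta=2/e$, and one may take $\theta=\exp(-1+\ell^{-1/6})$ if $\ell=\ln(n/r)\ge\ell_0$.
\end{enumerate}
Each trial has $m=O(\delta^{-1/2}\log(2/\eps))$ in (a) and (b), and $m=\tO(\delta^{-1/2})$ in (c).
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The best earlier bounds correspond to $\theta=1$. When $N$ is known, dividing by it makes (b) or (c) a solution of BNE with the smaller $\theta$.

\subsection{Complexity Analysis}
A trial uses $m\cdot\mathrm{poly}(n,\log(1/\eps))$ one- and two-qubit gates and classical operations. The coherent version therefore runs in time
\[
\mathrm{poly}\big(n,\log(1/\eps)\big)\cdot\frac{\log(2/\eta)}{\eps\sqrt\delta}\sqrt{\frac{\theta^rK}{b}} .
\]
In the incoherent version of (a) and (b), the saving comes entirely from classical sampling, and the circuit is the usual kernel filter. If $b=\Theta(N)$, the circuit is executed $O(\eps^{-2}\log(2/\eta))$ times in expectation, since the sampler succeeds with probability at most $N/M$. The saving thus costs nothing in degree or in circuit executions when compared with~\cite{ubaru,nisq}.

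\subsection{Quantum Advantage}
Table~\ref{tab:comp} compares running times. The omitted polynomial factors differ between the methods, and our gain outweighs them once $k$ exceeds a constant multiple of $\log(n/(\delta\eps))$.

\begin{table}[htb]
\caption{Running times, up to factors polynomial in $n$, $1/\delta$ and $\log(1/\eps)$, for $b=\Theta(N)$ or $b=\Theta(\beta_k)$.}\label{tab:comp}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Method & BNE & Multiplicative error\\ \hline
Ubaru et al.~\cite{ubaru} & $\eps^{-2}\zeta_k^{-2m}$ & --\\
Best earlier bounds~\cite{berry,mcardle,sl} & $\eps^{-1}\zeta_k^{-1/2}$ & $\eps^{-1}\sqrt{K/\beta_k}$\\
IS-QTDA, all $k$ & $0.99^{k/2}\,\eps^{-1}\zeta_k^{-1/2}$ & $(2/e)^{k/2}\,\eps^{-1}\sqrt{K/\beta_k}$\\
IS-QTDA, $k=o(n)$ & $0.9^{k/2}\,\eps^{-1}\zeta_k^{-1/2}$ & $e^{-(1-o(1))k/2}\,\eps^{-1}\sqrt{K/\beta_k}$\\ \hline
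\end{tabular}
\end{center}
\end{table}

\paragraph{Worst-case time:}
Take $b=1$ and $\eps\le1/4$ in (c), and round outputs below $1/2$ to zero. By the binomial theorem, $(2/e)^rK\le(1+2/e)^n<1.32^{2n}$. Every Betti number can therefore be estimated to multiplicative error $\eps$ in time $1.32^n\,\mathrm{poly}(n,1/\delta,1/\eps)$. The earlier bounds give $2^{n/2}\approx1.41^n$.

\paragraph{Clique-dense complexes:}
Suppose that $1/\eps$ and $1/\delta$ are polynomial in $n$. The earlier bounds are polynomial only if $\zeta_k\ge1/\mathrm{poly}(n)$. For $k=\omega(\log n)$, inequality~\eqref{eq:extremal} then shows that $0$ is always a valid additive estimate. Part (b) is polynomial for all $\zeta_k\ge e^{-k}/\mathrm{poly}(n)$, provided that $r\le\sqrt{\eps n}$. This range contains complexes with $\beta_k/N$ close to one. The complete multipartite benchmark of~\cite{berry} is an example, and on it the earlier bounds grow like $e^{k/2}$.

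\paragraph{Optimality:}
A trial that accepts with probability about $\beta_k/M$ must have $M=\Omega(\beta_k)$. When $r$ divides $n$, the balanced complete $r$-partite graph has $\beta_k=(n/r-1)^r\ge((1-r/n)/e)^rK$. So for $k=o(n)$, no constant below $1/e$ is possible for estimators of this kind. This is a limit on the size of the search space, and it is not a lower bound for arbitrary quantum algorithms.

\paragraph{General complexes:}
No such saving is possible for a complex given by a membership oracle. Take all faces of dimension below $k$, all $k$-faces containing vertex $1$, and an unknown set of further $k$-faces. Then $\beta_k$ is the number of unknown faces. The nonzero eigenvalues of $\Delta_k$ are at least $1$, because the boundaries of the faces containing $1$ span the image of $\partial$ and have Gram matrix at least $I$. Distinguishing $\beta_k=0$ from $\beta_k=b$ is unstructured search, which needs $\Omega(\sqrt{K/b})$ queries~\cite{bbht}.

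\section{Conclusion}
The homology of a clique complex can be found in a space exponentially smaller than the space of all vertex sets, and this lowers the dominant cost of QTDA on every input graph. Some questions remain. We do not claim that the constants in part (a) are optimal; they come from the need to count simplices. The $o(1)$ term in part (c) decays slowly, and $2/e$ is the relevant constant at practical sizes. Finally, we make no claim that BNE is classically hard; see~\cite{lowe} for recent work on that question.

\appendix
\section{Methodology Details}\label{app:method}
We treat real probabilities and gate angles as exact. Rounding them to $\mathrm{poly}(n,\log(1/\eps))$ bits changes every acceptance probability by at most $\eps2^{-\mathrm{poly}(n)}$, which the slack in Appendix~\ref{app:proof} absorbs.

\subsection{Greedy Sampling}
\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
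Put $z_i=n-i(n-D)/q$ and $Z=\prod_{i=0}^{q-1}z_i=q!\,\Phi(q,D)$. For an ordered $q$-clique, let $w_i$ be the number of common neighbors of its first $i$ vertices. Call the order \emph{good} if $\prod_{i=0}^{q-1}w_i\le3Z$.

Fix a clique $\sigma$ with at most $D$ common neighbors, and order it uniformly at random. A vertex that has a non-neighbor in $\sigma$ is counted by $w_i$ with probability at most $1-i/q$. Hence $\E w_i\le n(1-i/q)+Di/q=z_i$. By Markov's inequality, the average of the ratios $w_i/z_i$ is at most $1+1/q$ with probability at least $1/(q+1)$. In that event their product is at most $(1+1/q)^q<3$. So the fraction $\phi$ of good orders of $\sigma$ is at least $1/(q+1)$.

Let $g_0=\lceil(q+1)\ln(1/\xi)\rceil$. The sampler has three steps.
\begin{enumerate}
\item Choose $q$ vertices in turn, each uniformly among the common neighbors of those already chosen. Fail unless this gives a clique with at most $D$ common neighbors, in a good order.
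\item Continue with probability $\prod_iw_i/(3Z)$.
\item Draw fresh uniform orders of the clique until one is good or $g_0$ have been drawn. If $g$ were drawn, output the clique with probability $g/g_0$.
\end{enumerate}
Each good order of $\sigma$ passes the first two steps with probability exactly $1/(3Z)$. Also $\E g=(1-(1-\phi)^{g_0})/\phi$. Therefore $\sigma$ is output with probability
\[
\frac{q!\,\phi}{3Z}\cdot\frac{\E g}{g_0}=\frac{1-(1-\phi)^{g_0}}{3g_0\,\Phi(q,D)},
\]
and $(1-\phi)^{g_0}\le\xi$.
\end{proof}

\subsection{Harmonic Chains}
For a vertex set $L$, let $\partial_L=\sum_{v\in L}a_v$. The anticommutation relations give $\|\partial_L\|\le\sqrt{|L|}$. We claim that in any graph, every real chain $g$ satisfies
\begin{equation}\label{eq:identity}
\ip{\partial g}{\partial_Lg}+\ip{\partial^*g}{\partial_L^*g}
=\sum_\tau g(\tau)^2\,|W(\tau)\cap L|+\sum_{v\in L}\ \sum_{u\not\sim v}\ip{a_ug}{a_vg}.
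\end{equation}
On the span of the cliques, the adjoint of $a_v$ is $a_v^*=P_\Gamma a_v^\dagger$. The left side is the sum of $\ip{a_ug}{a_vg}+\ip g{a_ua_v^*g}$ over all $u$ and all $v\in L$. There are three cases.
\begin{itemize}
\item Let $uv$ be an edge. For a clique $\tau$ containing $u$, the set $\tau\cup\{v\}$ is a clique exactly when $(\tau\setminus\{u\})\cup\{v\}$ is one. So $a_ua_v^*=-a_v^*a_u$, and the two terms cancel.
\item If $u\not\sim v$ and $u\ne v$, no clique contains both, so $a_ua_v^*=0$.
\item If $u=v$, then $a_va_v^*$ projects onto the cliques $\tau$ with $v\in W(\tau)$.
\end{itemize}
Summing proves~\eqref{eq:identity}.

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
(i) We may assume $d=d(\sigma)>0$. Let $z=\sum_{v\in W(\sigma)}\pm\partial\ket{\sigma\cup\{v\}}$, with signs chosen so that $\sigma$ has coefficient $d$. The other $rd$ faces in this sum are distinct, so $\|z\|^2=d^2+rd$. Since $z$ is a boundary, $\Pi z=0$. Hence $\Pi_{\sigma\sigma}\le1-d^2/\|z\|^2=r/(r+d)$.

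(ii) Apply~\eqref{eq:identity} to $f$ with $L=[n]$. The left side vanishes. In the last sum, the terms with $u=v$ add up to $r$. The other terms give $\pm f(\sigma)f(\sigma')$ for each ordered pair of simplices that differ by exchanging two non-adjacent vertices. Given $\sigma$, the new vertex $v$ of $\sigma'$ determines $\sigma'$, because $v$ replaces its unique non-neighbor in $\sigma$. Moreover $v\notin\sigma\cup W(\sigma)$. So $\sigma$ has at most $n-r-d(\sigma)$ partners. Using $|f(\sigma)f(\sigma')|\le(f(\sigma)^2+f(\sigma')^2)/2$, we get
\[
0\ge\sum_\sigma f(\sigma)^2\big(d(\sigma)+r-(n-r-d(\sigma))\big).\qedhere
\]
\end{proof}

\subsection{The Link Probe}
\begin{proof}[Proof of Lemma~\ref{lem:link}]
Set
\[
\alpha=\ell^{-1/5},\qquad s=\lfloor\alpha^2r\rfloor,\qquad j=r-s,\qquad h=\lfloor\sqrt{nr}\rfloor .
\]
We take $\ell_0$ large enough for each estimate below. No lower bound on $r$ is needed.

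\paragraph{Construction:}
For an $s$-set $R$, let $L_R$ consist of the vertices of $W(R)$ that have at most $n/(\alpha^3r)$ non-neighbors in $W(R)$. Consider the $n\times n$ zero-one matrix with ones at the pairs $(u,v)$ such that $u\in W(R)$, $v\in L_R$ and $u\not\sim v$. It has at most $n^2/(\alpha^3r)$ ones, so its symmetric part $C_R$ satisfies
\begin{equation}\label{eq:frob}
\sqrt r\,\|C_R\|_F\le\alpha^{-3/2}n .
\end{equation}
Jacobi's method with the largest pivot~\cite{gvl} shrinks the squared Frobenius norm of the off-diagonal part by a factor $1-\Omega(n^{-2})$ per rotation. While that norm is at least $1/2$, angles with $O(\log n)$ bits suffice for this. In deterministic polynomial time we thus find a product $O_R$ of $O(n^2\log n)$ plane rotations with
\[
O_R^TC_RO_R=\operatorname{diag}(\lambda_1,\dots,\lambda_n)+E_R,\qquad\|E_R\|\le1,
\]
where $E_R$ has zero diagonal. In particular $\sum_i\lambda_i^2\le\|C_R\|_F^2$. Call the $h$ indices with the largest $|\lambda_i|$ \emph{heavy}, breaking ties by index.

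For $f\in\tH_k$, let $f_R=(\prod_{v\in R}a_v)f$, with the product in increasing order. This vanishes unless $R$ is a clique, and it is supported on the $j$-vertex cliques of the induced graph $G[W(R)]$, the link of $R$. For a $j$-set $J\subseteq[n]$, let $\hat f_R(J)$ be the coefficient of $f_R$ on the wedge product (Slater determinant) of the columns of $O_R$ indexed by $J$. Define
\[
Tf=\Big(2\binom rs\Big)^{-1/2}\sum_R\Big(\sum_\tau f_R(\tau)\ket{1,R,\tau}+\sum_J\hat f_R(J)\ket{2,R,J}\Big).
\]
This is an isometry because $\sum_R\|f_R\|^2=\binom rs\|f\|^2$. We mark
\begin{itemize}
\item $(1,R,\tau)$ if $R\cup\tau\in S_k$, $\ |\tau\setminus L_R|\le4\alpha r$, and $|W(R\cup\tau)\cap L_R|\le20\alpha n$;
\item $(2,R,J)$ if $J$ contains more than $5r/\ell$ heavy indices.
\end{itemize}

\paragraph{Strength:}
Let $f$ be a real harmonic unit vector. Let $\pi_1$ be the probability that $(1,R,\tau)$ is marked under the distribution $f_R(\tau)^2/\binom rs$. Let $\pi_2$ be the probability that $(2,R,J)$ is marked under $\hat f_R(J)^2/\binom rs$. Then $\|QTf\|^2=(\pi_1+\pi_2)/2$. It suffices to show that
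\[
\pi_2\le\alpha^{5/2}=\ell^{-1/2}\quad\Longrightarrow\quad\pi_1\ge1/2 .
\]
Expectations below refer to the first distribution. It draws $\sigma$ with probability $f(\sigma)^2$, then a uniform $s$-subset $R$ of $\sigma$, and sets $\tau=\sigma\setminus R$.

\emph{Step 1: most of $\tau$ lies in $L_R$.}
Pick $u\in\tau$ uniformly. A vertex $v$ is a non-neighbor of $u$ in $W(R)$ exactly when $u$ is the only non-neighbor of $v$ in $R\cup\{u\}$. Given the set $R\cup\{u\}$, the vertex $u$ is uniform in it, so this has probability at most $1/(s+1)$. Thus $u$ has on average at most $n/(s+1)\le n/(\alpha^2r)$ non-neighbors in $W(R)$. By Markov's inequality, $u\notin L_R$ with probability at most $\alpha$. Hence
\begin{equation}\label{eq:step1}
\E|\tau\setminus L_R|\le\alpha r .
\end{equation}

\emph{Step 2: $f_R$ is nearly harmonic in the link.}
Anticommutation gives $\partial f_R=0$. Write $\partial^*f_R$ for the coboundary of $f_R$ in $G[W(R)]$. For a clique $\omega$ with $r+1$ vertices and $v\in\omega$, let $x_v(\omega)$ be the coefficient of $\omega$ in $a_v^\dagger f$. This equals $\pm f(\omega\setminus\{v\})$, and $\partial^*f=0$ says that $\sum_{v\in\omega}x_v(\omega)=0$. For $R\subset\omega$, the coefficient of $\partial^*f_R$ at $\omega\setminus R$ is
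\[
\pm\sum_{v\in\omega\setminus R}x_v(\omega)=\mp\sum_{v\in R}x_v(\omega).
\]
Since $\sum_{u\ne v}x_ux_v=-\sum_vx_v^2$, summing over the $s$-subsets of $\omega$ gives
\[
\sum_{R\subset\omega}\Big(\sum_{v\in R}x_v\Big)^2=\left[\binom r{s-1}-\binom{r-1}{s-2}\right]\sum_vx_v^2=\frac sr\binom rs\sum_vx_v^2 .
\]
Also $\sum_\omega\sum_vx_v(\omega)^2=\sum_\sigma f(\sigma)^2d(\sigma)\le n$. Therefore
\begin{equation}\label{eq:step2}
\binom rs^{-1}\sum_R\|\partial^*f_R\|^2\le\alpha^2n .
\end{equation}

\emph{Step 3: few cofaces use $L_R$.}
Apply~\eqref{eq:identity} in the graph $G[W(R)]$ with $g=f_R$ and $L=L_R$. Sum over $R$ and divide by $\binom rs$. By $\partial f_R=0$, the bound $\|\partial_L^*\|\le\sqrt n$, the Cauchy--Schwarz inequality and~\eqref{eq:step2}, the left side is at most $\alpha n$. The first term on the right becomes $\E|W(R\cup\tau)\cap L_R|$.

The last term of~\eqref{eq:identity} is the quadratic form of $\sum_{u,v}(C_R)_{uv}a_u^\dagger a_v$ at $f_R$. On $j$-particle states, the eigenvalues of an operator of this form are sums of $j$ eigenvalues of the underlying matrix. So $E_R$ contributes at most $r\|f_R\|^2$ in absolute value, and the diagonal part contributes $\sum_J\hat f_R(J)^2\sum_{i\in J}\lambda_i$.

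For every $J$, inequality~\eqref{eq:frob} gives $|\sum_{i\in J}\lambda_i|\le\alpha^{-3/2}n$. If $(2,R,J)$ is not marked, we can do better. The set $J$ then has at most $5\alpha^5r$ heavy indices, and each other index has $|\lambda_i|\le\|C_R\|_F/\sqrt{h+1}\le\|C_R\|_F(nr)^{-1/4}$. Thus
\[
\Big|\sum_{i\in J}\lambda_i\Big|\le\sqrt r\,\|C_R\|_F\big(\sqrt5\,\alpha^{5/2}+e^{-\ell/4}\big)\le\big(\sqrt5\,\alpha+\alpha^{-3/2}e^{-\ell/4}\big)n .
\]
Collecting terms, and using $r=e^{-\ell}n$ and $\pi_2\le\alpha^{5/2}$, we obtain
\begin{equation}\label{eq:step3}
\E|W(R\cup\tau)\cap L_R|\le\big(\alpha+e^{-\ell}+\sqrt5\,\alpha+\alpha^{-3/2}e^{-\ell/4}+\alpha^{-3/2}\pi_2\big)n\le5\alpha n .
\end{equation}
By~\eqref{eq:step1},~\eqref{eq:step3} and Markov's inequality, each of the two inequalities required of a marked $(1,R,\tau)$ fails with probability at most $1/4$. Hence $\pi_1\ge1/2$.

\paragraph{Sampler:}
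To sample the first kind of marked state, fix $i\le4\alpha r$ and put $q=j-i\ge1$. Choose an $s$-set $R$ and an $i$-set $Y$ uniformly. Fail unless they are disjoint, $R\cup Y$ is a clique, and $Y\cap L_R=\emptyset$. Then apply Lemma~\ref{lem:greedy} to the graph induced on $L_R\cap W(R\cup Y)$, with $D=20\alpha n$, and let $\tau$ be the union of $Y$ and the output. Every state so produced is marked. Conversely, each marked state with $|\tau\setminus L_R|=i$ arises in exactly one way, namely with $Y=\tau\setminus L_R$. The size of this sampler is $O(r\log(1/\xi))\binom ns\binom ni\Phi(q,D)$. By~\eqref{eq:phi},
\[
\Phi(q,D)\le\Big(\frac nq\Big)^q\exp\Big(q\int_0^1\ln\Big(1+\frac{20\alpha}u\Big)du\Big)=\Big(\frac nq\Big)^qe^{O(r\alpha\ln(1/\alpha))}.
\]
Since $s+i+q=r$ and $s+i\le5\alpha r$, we also have
\[
\binom ns\binom ni\Big(\frac nq\Big)^q\le\Big(\frac nr\Big)^r\Big(\frac{er}s\Big)^s\Big(\frac{er}i\Big)^ie^{r-q}=\Big(\frac nr\Big)^re^{O(r\alpha\ln(1/\alpha))},
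\]
where a factor with exponent zero is $1$.

The number of marked states of the second kind is a known sum of binomial coefficients, the same for every $R$, and they can be sampled exactly uniformly. With $t=\lfloor5r/\ell\rfloor+1\le j$, their total number is at most
\[
\binom ns\binom ht\binom n{j-t}\le\frac{n^r}{r!}\cdot\frac{r!}{s!\,t!\,(j-t)!}\Big(\frac hn\Big)^t\le\Big(\frac{en}r\Big)^r3^re^{-5r/2}\le\Big(\frac nr\Big)^r .
\]
Merge these $O(r)$ samplers. The stated size follows from~\eqref{eq:turan}, because $O(\alpha\ln(1/\alpha))+e^{-\ell}\le\ell^{-1/6}$ for large $\ell$.

\paragraph{Circuit:}
To split $\sigma$ into $(R,\tau)$, scan $v=1,\dots,n$. If $v\in\sigma$, move it to the $R$ register with amplitude $\sqrt{s'/r'}$. Here $r'$ is the number of vertices of $\sigma$ in $\{v,\dots,n\}$, and $s'$ is $s$ minus the number moved before $v$. The rotation changes neither counter, so both can be computed and then uncomputed. The fermionic sign is a phase that is computable from $(R,\tau)$.

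Next, put the first register in the state $(\ket1+\ket2)/\sqrt2$. On the second branch, compute the rotations of $O_R$ reversibly from $R$. Apply the change of basis to the $\tau$ register, using a gate $\exp(\varphi(a_u^\dagger a_v-a_v^\dagger a_u))$ for each plane rotation, and uncompute the list. Each of these gates is a product of two commuting Pauli rotations, so the circuit has polynomial size.
\end{proof}

\subsection{Sampling All Simplices}
\begin{proof}[Proof of Lemma~\ref{lem:all}]
\emph{The case $n\ge15r$.} Let $c=1-1/e$ and $D_w=\max\{0,(w-\kappa n)/(cr)\}$. We claim that every nonempty set $U$ of $w$ vertices contains a vertex with at least $D_w$ non-neighbors in $U$. Suppose not, so that $w>\kappa n$. Since $\kappa\ge1/e$, we have $rD_w\le w$, and building ordered cliques inside $U$ gives
\[
r!\,N\ge\prod_{i=0}^{r-1}(w-iD_w).
\]
The function $D\mapsto\prod_{i<r}(w-iD)^{1/r}$ is concave on $[0,w/r]$. It equals $w$ at $0$ and is at least $w/e$ at $w/r$, so it is at least $w-crD$. Hence $r!\,N\ge(\kappa n)^r$. This contradicts $N<\kappa^rK$ and proves the claim.

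Put $x=5r/(4n)$, and define $t_w\in(0,x]$ by $t_we^{t_wD_w}=x$. Note that $t_w$ is nonincreasing in $w$. Start with $U=[n]$ and repeat the following until $U$ is empty. Let $w=|U|$, and let $v$ be the first vertex of $U$ with the most non-neighbors in $U$. With probability $e^{-t_w}$, delete $v$ from $U$. Otherwise select $v$ and delete all its non-neighbors, including $v$, from $U$.

Each $\sigma\in S_k$ is the selected set of exactly one run, and the probability $\mu(\sigma)$ of that run is easy to compute. A selection at size $w$ deletes some number $D\ge D_w$ of vertices. It has probability
\[
1-e^{-t_w}\ge t_we^{-t_w/2}\ge xe^{-x/2}e^{-t_wD}\ge xe^{-x/2}\prod_{i=w-D+1}^we^{-t_i}.
\]
Multiplying over the run, each index in $1,\dots,n$ appears once, so
\[
\mu(\sigma)\ge(xe^{-x/2})^r\exp\Big(-\sum_{w=1}^nt_w\Big)=:\frac1M .
\]
We obtain an exact sampler by keeping a selected set $\sigma$ of size $r$ with probability $1/(M\mu(\sigma))$.

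It remains to bound $M$. For real $w>\kappa n$, substitute $y=t_wD_w$. Then $ye^y=xD_w$ and $t_w\,dw=cr(1+y)\,dy$. At $w=n$ we have $ye^y=\frac54(1-\kappa)/c<1.17$, so $y<0.63$. Thus
\[
\sum_{w=1}^nt_w\le\int_0^nt_w\,dw\le\Big(\frac54\kappa+c\Big(0.63+\frac{0.63^2}2\Big)\Big)r<1.035\,r .
\]
Finally, $x/2\le1/24$ and $r/(2(n-r))\le1/28$. By~\eqref{eq:turan},
\[
M\le e\sqrt r\,K\exp\Big(r\Big(-1+\frac1{28}-\ln\frac54+\frac1{24}+1.035\Big)\Big)\le e\sqrt r\,e^{-0.11r}K\le e\sqrt r\,0.9^rK .
\]

\emph{The case $n<15r$.} Choose a maximal family of $\nu$ disjoint pairs of distinct non-adjacent vertices. The other $w=n-2\nu$ vertices form a clique. If $w\ge r$, then
\[
\kappa^r>\binom wr\Big/K\ge\Big(\frac{w-r}{n-r}\Big)^r .
\]
In either case $w-r<\kappa(n-r)$, so $\nu\ge0.295(n-r)$. There are $M=\sum_i2^i\binom\nu i\binom w{r-i}$ sets of size $r$ that contain no chosen pair. Sample one uniformly and keep it if it is a clique.

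To bound $M$, include each vertex independently with probability $\rho=r/n\in(1/15,1/2]$. The resulting set contains no chosen pair with probability $(1-\rho^2)^\nu$. It has size $r$ with probability at least $1/(n+1)$, since $r$ is the most likely size. Hence
\[
M/K\le(n+1)e^{-0.295\rho(1-\rho)r}\le15r\,e^{-0.018r}\le15r\cdot0.99^r.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We use two standard tools. The first is singular value transformation with a polynomial that approximates a rectangle function.

\begin{lemma}[Gily\'en et al.~\cite{gslw}]\label{lem:qsvt}
Let $X=P'UP$, where $U$ is unitary and $P,P'$ are projectors. Let $0<s\le1$ and $0<\xi<1/2$. There is a real even polynomial $F$ with $|F|\le1$ on $[-1,1]$, $F\ge1-\xi$ on $[0,s/4]$, and $|F|\le\xi$ on $[3s/4,1]$, such that $F(\sqrt{X^\dagger X})$, on the range of $P$, is a block of a circuit with $O(s^{-1}\log(1/\xi))$ uses of $U$, $U^\dagger$, tests of $P$ and $P'$, and other gates.
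\end{lemma}

\begin{lemma}\label{lem:est}
Suppose a trial accepts with probability $p$. Let $M>0$, and fix a scale $b'>0$ and a tolerance $\eps'\in(0,1]$. Put $t=\lceil60\sqrt{M/b'}/\eps'\rceil$. Then $O(t^2\log(2/\eta))$ trials, or $O(t\log(2/\eta))$ coherent trials, estimate $Mp$ within $\frac{\eps'}8\max\{b',Mp\}$ with probability at least $1-\eta/3$.
\end{lemma}
\begin{proof}
Chebyshev's inequality with $t^2$ trials, or amplitude estimation with $O(t)$ coherent trials~\cite[Theorem~12]{bhmt}, gives $|\hat p-p|\le2\pi\sqrt p/t+\pi^2/t^2$ with probability at least $3/4$. Multiply by $M$, use $2\pi/60+\pi^2/3600<1/8$, and take the median of $O(\log(2/\eta))$ estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps b\ge\beta^\star$, then $\beta_k\le\eps b$ by~\eqref{eq:extremal}, and $0$ is a correct output in every mode. Assume from now on that
\begin{equation}\label{eq:nontrivial}
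\eps b<e\sqrt r\,e^{-r}K .
\end{equation}
Since $\theta\ge1/e$, the ceilings in Lemma~\ref{lem:est} are then absorbed by $\tO$. Each mode uses that lemma at most three times, and we condition on all the estimates being accurate.

Apply Lemma~\ref{lem:qsvt} to the block~\eqref{eq:block} with $s=\sqrt\delta$. This gives the inner filter, a block encoding of an operator $\tilde\Pi$ on $\tH_k$ with $\|\tilde\Pi-\Pi\|\le\xi$. In modes (a) and (b) we take $\xi=\eps/16$, so that $m=O(\delta^{-1/2}\log(2/\eps))$, and we accept when the block encoding succeeds. A simplex $\sigma$ is then accepted with probability $\|\tilde\Pi\ket\sigma\|^2$, which is within $\eps/8$ of $\Pi_{\sigma\sigma}$.

\paragraph{Part (a):}
Put $N_1=\kappa^rK$. First estimate $N$ from uniform $r$-sets, using Lemma~\ref{lem:est} with scale $N_1$ and tolerance $1$. By~\eqref{eq:nontrivial}, this has
\[
t^2=O\big((0.9e)^r\big)=O\big(\sqrt r\,0.9^rK/(\eps b)\big),
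\]
which is within the stated cost. There are two outcomes.
\begin{itemize}
\item If the estimate is below $3N_1/4$, then $N<N_1$. Use the sampler of Lemma~\ref{lem:all} and set $\bar\chi=1$.
\item Otherwise $N\ge N_1/2$, and~\eqref{eq:extremal} gives $\beta_k/N\le\bar\chi:=\min\{1,2e\sqrt r\,0.9^r\}$. If $\bar\chi\le\eps$, return $0$. If not, draw uniform $r$-sets and keep the cliques. This is an exact sampler with $M=K$.
\end{itemize}
In both cases we now have an exact sampler for $S_k$, with
\[
\beta_k\le\bar\chi N,\qquad\eps\le\bar\chi\le1,\qquad\bar\chi M=O(r)\,\theta^rK .
\]
The sampler succeeds with probability $N/M$. The whole trial accepts with a probability $p$ that satisfies $|Mp-\beta_k|\le\eps N/8$, so $Mp\le2\bar\chi N$. Estimate both probabilities by Lemma~\ref{lem:est}, with scale $\bar\chi b$ and tolerance $\eps/\bar\chi$. This has $t^2=O(1+\bar\chi M/(b\eps^2))$, as required. Since $b\le N$, the estimates satisfy
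\[
|\hat\beta-\beta_k|\le\frac{\eps N}4+\frac{\eps N}8,\qquad|\hat N-N|\le\frac{\eps N}{8\bar\chi}\le\frac N8 .
\]
Consequently
\[
\Big|\frac{\hat\beta}{\hat N}-\frac{\beta_k}N\Big|\le\frac{|\hat\beta-\beta_k|+\bar\chi\,|\hat N-N|}{\hat N}\le\frac87\Big(\frac{3\eps}8+\frac\eps8\Big)<\eps .
\]
Capping the ratio at $1$ does not increase the error.

\paragraph{Part (b):}
Use Lemma~\ref{lem:greedy} with $q=r$, $D=\min\{n,8r/\eps\}$ and sampler tolerance $\eps/8$. We have $\sum_{i=1}^r(r-i)/i\le r\ln r$ and $n\ge r^2/\eps$. So~\eqref{eq:phi} and~\eqref{eq:turan} give
\[
\Phi(r,D)\le(n/r)^r\,r^{Dr/n}\le r^8(n/r)^r\le e\,r^8\beta^\star,
\]
and $M=\tO(e^{-r}K)$. By Lemma~\ref{lem:weight}(i), the simplices with more than $D$ cofaces contribute at most $\eps N/8$ to $\beta_k=\sum_\sigma\Pi_{\sigma\sigma}$. The filter and the sampler each change $Mp$ by at most $\eps N/8$. Thus $|Mp-\beta_k|\le3\eps N/8$, and also $Mp\le N$. Lemma~\ref{lem:est}, with scale $b$ and tolerance $\eps$, adds an error of at most $\eps N/8$.

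\paragraph{Part (c):}
We first choose a probe of strength $\gamma$ with $1/\gamma=\tO(1)$, together with an $(M,\eps/8)$-sampler of size $M=\tO(\theta^rK)$. For $\theta=\exp(-1+\ell^{-1/6})$, Lemma~\ref{lem:link} provides one.

For $\theta=2/e$, take $T=I$ and mark the simplices with $d(\sigma)\le D:=n/2-r+n/r$. Note that $0<D\le n$. By Lemma~\ref{lem:weight}(ii) and Markov's inequality, the strength is at least $(n/r)/D\ge1/r$. For $0\le i<r$,
\[
\frac{n-i(n-D)/r}{n-i}=1-\frac{in}{n-i}\Big(\frac1{2r}-\frac1{r^2}\Big)\le1-\frac i{2r}+\frac i{r^2}\le\Big(1-\frac i{2r}\Big)\Big(1+\frac{2i}{r^2}\Big).
\]
Taking the product over $i$ and using Stirling's formula,
\[
\frac{\Phi(r,D)}K\le e\,\frac{(2r)!}{r!\,(2r)^r}=O\big((2/e)^r\big).
\]
Lemma~\ref{lem:greedy} now supplies the sampler.

Given the probe, build the inner filter with $\xi=\sqrt\gamma/4$, and consider $X=\tilde\Pi T^\dagger Q$ on the span of $\cI$. This is a block of a unitary made of the inverse probe circuit and the inner filter, with intermediate projections recorded in flag qubits. By the definition of a probe, $\Pi T^\dagger Q$ has $\beta_k$ singular values that are at least $\sqrt\gamma$, and its others are zero. By Weyl's inequality, $X$ has $\beta_k$ singular values that are at least $3\sqrt\gamma/4$, and its others are at most $\sqrt\gamma/4$.

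For the outer filter, apply Lemma~\ref{lem:qsvt} to $X$ with $s=\sqrt\gamma$ and error $\xi'=\eps/(32M)$. Accept when its block encoding \emph{fails}. The total number of calls to $B/\sqrt n$ is
\[
m=O\big(\gamma^{-1/2}\log(1/\xi')\cdot\delta^{-1/2}\log(2/\gamma)\big)=\tO(\delta^{-1/2}).
\]
Summed over all inputs in $\cI$, the acceptance probabilities equal $\operatorname{trace}\big(I-F(\sqrt{X^\dagger X})^2\big)$. This is within $2\xi'|\cI|\le\eps/8$ of $\beta_k$, because the existence of the sampler implies $|\cI|\le2M$. Including the sampler tolerance and using $b\ge1$, we get
\[
|Mp-\beta_k|\le\frac\eps8+\frac{\eps\beta_k}8\le\frac\eps4\max\{\beta_k,b\}.
\]
Lemma~\ref{lem:est}, with scale $b$ and tolerance $\eps$, has the stated cost and adds an error of at most $\frac\eps8\cdot\frac54\max\{\beta_k,b\}$. The total error is less than $\eps\max\{\beta_k,b\}$.
\end{proof}

\end{document}
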